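# When Does the Wish to Look Competent Produce Good Policy? Elections in the presence of recurring threats

Claude

*Autonomous unpublished manuscript*

**Abstract**

An incumbent who privately knows whether she is competent faces a sequence of independent, identically distributed threats. Her term ends at a random date, and she is reelected with probability equal to her reputation. States and actions are finite, public randomization is available, and an integrability assumption excludes conclusive signals. Prevention may hide whether it was needed. We give a necessary and sufficient condition for equilibrium welfare to be able to approach the first best as the term grows long. The condition is static: for some policy of the incompetent type, an efficient policy of the competent type must minimize the expected likelihood ratio against her. When it fails, all equilibria with long terms are uniformly bounded away from the first best. The condition always holds with a single kind of disaster, as in Fishman and Klunover (2020). It fails for generic signal densities when disasters differ in severity and the incompetent type is uninformed.

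## 1. Introduction

A government rarely meets a threat only once. During a term of office it decides many times whether to pay for protection, and voters use the resulting record to judge whether it can read the warning signs. We ask when the wish to build such a record can lead it to protect the public at the right times.

Think of a governor who must decide, before each storm, whether to reinforce the levees. If she does nothing, everyone sees the damage. If she acts, voters may never learn what would have happened. They want her to weigh the expected damage against the cost of protection. Neither quantity enters her own calculation, which concerns only how each outcome will make her look.

Fishman and Klunover (2020) study one such decision. They conclude that voters who try to infer competence induce the incumbent to discard her information, so that voters who merely judge past results are better off. Their forward looking voter infers competence from a single action. This leaves open whether the conflict between inference and good policy survives when a Bayesian voter sees a long record.

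We answer this question for a general finite decision problem with two privately known types, independent threats and public randomization. Reelection probability equals reputation, and signals satisfy the integrability condition (1) below. Call a policy of the competent type *defensible* if, for some policy of the incompetent type, it minimizes the expected one-period likelihood ratio in favor of incompetence. The incompetent type's policy need only be feasible. Our main result, Proposition 2, is a dichotomy.

- If the term is long, a defensible policy can be followed exactly, in every period, with probability close to one.
- Any other policy is eventually abandoned, in every equilibrium and at every discount factor.

It follows that forward looking voters can approach the first best if and only if some efficient policy is defensible.

With one kind of disaster, the efficient policy is defensible whatever prevention costs and however much it conceals. With several degrees of severity and an uninformed incompetent type, it is generically indefensible. A simple backward looking rule then beats every forward looking equilibrium by a margin that does not vanish as the term lengthens. Efficiency becomes attainable again if the *incompetent* type sees the competent type's signal often enough.

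Section 2 sets out the model. Sections 3 and 4 treat backward and forward looking voters, and section 5 compares welfare. Section 6 extends the impossibility result to other reelection rules, and section 7 offers closing remarks.

**Related Literature**

The incumbent's objective comes from the literature on career concerns (Holmström, 1999; Scharfstein and Stein, 1990; Prendergast and Stole, 1996). With a single decision, Ottaviani and Sørensen (2006) show that truthful use of information is exceptional.

The closest dynamic results are positive results for particular environments. Klein and Mylovanov (2017) obtain truthful advice from a patient adviser with a long horizon when a competent adviser is sufficiently accurate. Iaryczower and Mattozzi (2011) obtain undistorted policy and nearly perfect selection when voters see noisy evidence on many decisions. We know of no earlier necessary and sufficient condition for general decision problems, nor of an impossibility result for this game that is uniform over equilibria and long horizons.

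Aghion and Jackson (2016) and Deb et al. (2018) let the evaluator design a retention or hiring rule. Hörner and Onuchic (2026) sustain truthful reports through the tie-breaking of an indifferent judge. Our forward looking voter has no commitment power and is almost never indifferent. Anesi and Buisseret (2022) and Kartik et al. (2025) show that repeated elections can deliver good outcomes when the difficulty is moral hazard. Babichenko (2026) studies tests of decision makers when counterfactuals are unobserved. In Lashkery and Lukyanov (2026), precautions conceal evidence about an adviser who does not know her ability.

Our construction uses the promised-payoff method of Abreu et al. (1990), the coefficient of Chernoff (1952), and the reverse information projection that underlies testing by betting (Grünwald et al., 2024). The entropy bound in Lemma 2 is in the spirit of Gossner (2011).

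## 2. The model

The incumbent is competent with probability $q\in(0,1)$, and only she knows her type. For clarity we call the competent type "she" and the incompetent type "he".

In each period $t=0,1,\dots$ a state $\omega$ is drawn from a finite set according to a prior $p$ with full support. The incumbent sees a private signal and chooses one of finitely many actions. States and signals are independent and identically distributed over time.

Action $c$ produces a public outcome $z$ in a finite set $Z_c$ with probability $\pi(z|\omega)$. The sets $Z_c$ are disjoint, so the outcome records the action. Let $p_c(z)=\sum_\omega p(\omega)\pi(z|\omega)$ for $z\in Z_c$, and delete outcomes for which this is zero. The voter's utility is $u(z)\in[0,1]$.

Let $x$ be the competent type's posterior about the state. Writing $KL$ for relative entropy, we assume throughout that

$$(1)\qquad B=E\,[KL(p\,\|\,x)]<\infty .$$

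This holds, for example, if $x$ has a bounded density or stays away from the boundary of the simplex. The incompetent type's signal is a garbling of the competent type's signal and may be uninformative.

A decision rule maps signals to mixed actions. We call the outcome distribution it induces a *policy*. Let $\mathcal C$ and $\mathcal N$ be the sets of policies available to the competent and incompetent types. Both are compact and convex, $\mathcal N\subseteq\mathcal C$, and each $p_c$ belongs to $\mathcal N$. By (1), $x$ has full support almost surely, so a policy that uses action $c$ gives positive probability to every outcome in $Z_c$. Let $\mathcal C(P)$ and $\mathcal N(P)$ be the policies in $\mathcal C$ and $\mathcal N$ that use only actions used by $P$.

**Timeline of a period**

1. A payoff-irrelevant uniform random variable is publicly drawn.
2. The incumbent sees her signal and chooses an action.
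3. The outcome is publicly observed.
4. With probability $\delta\in(0,1)$ the term continues. Otherwise the election is held.

Both types maximize the probability of reelection. Since the election date is independent of play, we describe play as continuing forever and treat $\delta$ as a discount factor.

Voter welfare is $E[(1-\delta)\sum_t\delta^t u(z_t)]$. A policy is *efficient* if it maximizes $u\cdot P$ over $\mathcal C$. The *first best* is

$$u^*=q\max_{P\in\mathcal C}u\cdot P+(1-q)\max_{Q\in\mathcal N}u\cdot Q .$$

Our leading application is the *disaster model*. The states are $0,\dots,m$, with damages $0=d_0<\dots<d_m=1$. Not acting ($na$) yields $1-d_\omega$ and reveals the state. Acting ($a$) yields $1-k$, where $k\in(0,1)$, and reveals the state only with probability $1-y$, where $y\in[0,1]$. Fishman and Klunover's baseline has $m=1$, an uninformed incompetent type, and $k$ equal to the prior probability of disaster.

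## 3. Backward looking voters

A backward looking voter responds to results and draws no inference about competence. Fishman and Klunover's version gives an all-or-nothing verdict, which leads the incumbent to act when the probability of disaster exceeds $(1-y)/(2-y)$. A graded verdict provides a more demanding benchmark.

***Proposition 1*** *If the voter reelects the incumbent with probability $u(z)$, where $z$ is the latest outcome, then welfare equals $u^*$ for every $\delta$.*

Under this rule the probability of reelection equals voter welfare, so each type maximizes welfare. The remaining propositions are proved in the appendix.

## 4. Forward looking voters

A forward looking voter elects the candidate who is more likely to be competent. The challenger's probability of being competent is uniform on $[0,1]$ and is learned on election day. An incumbent whose reputation, or posterior probability of competence, is $\mu$ is therefore reelected with probability $\mu$. Her payoff is $E[(1-\delta)\sum_{t\ge0}\delta^t\mu_{t+1}]$, which is also the payoff of an expert who is paid her reputation each period.

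*Equilibrium.*

A strategy assigns a decision rule to every public history. In an equilibrium, each type's strategy is optimal after every history. Reputation follows Bayes' rule after each outcome of positive conditional probability and is unaffected by the public draw.

***Definition*** *A distribution $Q$ on outcomes* defends *a policy $P\in\mathcal C$ if*

$$(2)\qquad \sum_{z:\,P(z)>0}P'(z)\,\frac{Q(z)}{P(z)}\ \ge\ 1\quad\text{for all }P'\in\mathcal C(P).$$

*The policy $P$ is* defensible *if some $Q\in\mathcal N$ defends it.*

Taking $P'=P$ shows that $Q$ is concentrated on the support of $P$ and that the sum then equals one. Thus (2) says that $P$ minimizes the expectation of the likelihood ratio $Q/P$. If $Q\in\mathcal N$, taking $P'=p_c$ shows that $P$ and $Q$ have the same support.

Defensibility does not depend on $q$, $\delta$ or $u$. Every $P\in\mathcal N$ defends itself, and pooling on it forever is an equilibrium. Our main result concerns the policies that only a competent incumbent can follow.

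***Proposition 2***

*a. Let $P\notin\mathcal N$ be defensible and let $Q^\circ\in\mathcal N$. For every $\eta>0$ there are $T^*$ and $\bar\delta<1$ such that, for every $\delta>\bar\delta$, there is an equilibrium with the following properties.*

- *With probability at least $1-\eta$, a competent incumbent follows $P$ in every period and is reelected.*
- *With probability at least $1-\eta$, an incompetent incumbent follows $Q^\circ$ in every period after $T^*$ and is not reelected.*

*b. The set of defensible policies is closed. For every compact $\mathcal K\subset\mathcal C$ containing no defensible policy, there is a constant $\Lambda$ with the following property. For every $\delta$ and every equilibrium, the expected number of periods in which the competent incumbent's policy lies in $\mathcal K$ is at most $\Lambda/(1-\delta)$. In particular, her distance from the defensible set converges to zero almost surely.*

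The intuition rests on one identity. Let $\ell=(1-\mu)/\mu$ be the odds against the incumbent, $U$ the incompetent type's chance of reelection, and $W$ the competent type's chance of defeat. Since reputation is a martingale, $W=\ell U$. If the two types follow $P$ and $Q$, her chance of defeat after outcome $z$ is therefore

$$\ell\cdot\frac{Q(z)}{P(z)}\cdot U(z).$$

Continuation play can reward or punish her only through the last factor. At a very high reputation that factor is close to one in every equilibrium, because an impostor would be unlikely to be exposed before the election. She then minimizes the current likelihood ratio, however patient she is. A policy that the incompetent type cannot imitate eventually carries her to such a reputation. This gives part b.

The incompetent type is in a different position. His chance of defeat, $1-U$, is also small, but it varies by a large factor across continuation equilibria, depending on how much he will be examined if his reputation slips. This variation can make him willing to follow any policy, which is why the definition contains no incentive constraint for him.

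The equilibrium in part a begins with *probation*. The competent type is kept indifferent, and her record raises $U$. Play then moves to *trust*, where the incompetent type is kept indifferent and (2) supplies her incentives. Promises made in both phases are backed by *examinations*, in which the two types play a max-min solution for a statistical divergence.

## 5. Voter Welfare

***Proposition 3*** *Suppose the voter is forward looking.*

*a. If some efficient policy is defensible, there are equilibria whose welfare converges to $u^*$ as $\delta\to1$. If that policy is not in $\mathcal N$, the reelection probabilities of the competent and incompetent types in these equilibria converge to one and zero.*

*b. Otherwise, there is $\eta>0$ such that welfare is at most $u^*-\eta$ in every equilibrium and for every $\delta\ge1/2$.*

Thus the backward looking voter of Proposition 1 keeps an advantage over all forward looking equilibria in the limit exactly when no efficient policy is defensible. Part a is a possibility result, since pooling equilibria always exist. The margin in part b is uniform, but we do not claim that it is large.

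We now apply the criterion to the disaster model.

***Proposition 4*** *If $m=1$, some efficient policy is defensible, for every $k$, every $y$ and every information structure allowed in section 2.*

The long record matters here. With a single decision, an uninformed incompetent type must mix in any informative equilibrium. The competent type is then indifferent when her posterior equals the prior, so her cutoff is the prior regardless of cost. With a long record, the incompetent type's frequency of acting is a free parameter, and it can be set to move her cutoff to $k$.

One parameter is generally not enough when severity is uncertain. Let $e(\omega)=d_\omega-k$, so that it is efficient to act when $x\cdot e>0$. Describe a policy by its probability of acting in each state, and let $\alpha$ be this vector for the efficient policy. Write $\bar v=\sum_\omega p(\omega)v(\omega)$ and define the linear map

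$$(Mv)(\omega)=\frac{v(\omega)}{1-\alpha(\omega)}+(1-y)\frac{v(\omega)}{\alpha(\omega)}+y\,\frac{\bar v}{\bar\alpha}.$$

***Proposition 5*** *Let $m\ge2$, and let $x$ have a bounded, positive density $f$ on the simplex.*

*a. The efficient policy is defensible if and only if the incompetent type can achieve the action probabilities $\alpha-tM^{-1}e$ for some $t\ge0$.*

*b. Suppose the incompetent type is uninformed, and fix the damages, $k$ and $y$. The efficient policy is indefensible on an open and dense set of such densities $f$, in the $L^1$ topology, with $p$ equal to the mean of $f$.*

*c. Suppose the incompetent type sees the competent type's signal with probability $\nu$ and otherwise sees nothing. There is $\bar\nu<1$ such that the efficient policy is defensible if and only if $\nu\ge\bar\nu$.*

Concealment can be what separates the two cases. Let the damages be $(0,\frac12,1)$, let $k=\frac12$, let $x$ be uniform on the simplex, and let the incompetent type be uninformed. We show in the appendix that the efficient policy is defensible if and only if $y=0$. In this example, forward looking voters can approach the first best if they always learn what prevention averted, and cannot if there is any chance that they do not.

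## 6. Voters with different preferences

Voters may favor one candidate for other reasons, and the challenger's strength need not be uniform. Suppose that an incumbent with reputation $\mu$ is reelected with probability $G(\mu)$.

***Proposition 6*** *Let $G$ be continuous and strictly increasing from $[0,1]$ onto $[0,1]$, with a finite, positive derivative at $1$. Then Propositions 2b and 3b continue to hold.*

Defensibility is therefore necessary under all such rules. We prove its sufficiency only for $G(\mu)=\mu$. Neither result covers a challenger of known strength, for whom $G$ is a step function.

## 7. Conclusion

In our model, an incumbent with an established reputation cannot be steered by promises about the future. She minimizes the evidence that her current decision may produce against her. Voters who select for competence can obtain nearly efficient policy over a long term exactly when that behavior can be made efficient through the conduct they expect from an impostor. This is always possible when the only question is whether disaster will strike. When its severity is also in question and impostors know nothing, it is generically impossible, and voters get better policy during the term by judging results.

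## Appendix: Proofs

Let $E_C$ and $E_N$ denote expectations under the two types' strategies, let $\|\cdot\|$ be the $\ell^1$ norm, and let $\ell_0=(1-q)/q$. At a history $h$ in period $t$, define

$$U(h)=E_N\Big[(1-\delta)\sum_{s\ge0}\delta^s\mu_{t+s}\,\Big|\,h\Big],\qquad W(h)=E_C\Big[(1-\delta)\sum_{s\ge0}\delta^s(1-\mu_{t+s})\,\Big|\,h\Big].$$

Given the current public draw, let $P$ and $Q$ be the two types' policies, and let $U(z)$ and $W(z)$ be the values after outcome $z$. Put $\bar U=\sum_zQ(z)U(z)$, so that

$$(3)\qquad \bar U=\frac{U-(1-\delta)\mu}{\delta}.$$

The incompetent type maximizes the expectation of $U(z)$, and the competent type minimizes that of $W(z)$.

### Proof of Proposition 2b

We begin with two lemmas that apply to every equilibrium.

***Lemma 1*** *At a history with $0<\mu<1$, every action used by $P$ is used by $Q$. Moreover, $\tilde Q(z)=Q(z)U(z)/\bar U$ defends $P$, and $\|\tilde Q-Q\|\le2(1-\bar U)$.*

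Proof: The incompetent type can *imitate* by applying the competent strategy to fictitious signals that have the right distribution but are independent of the states. An action used by $P$ and not by $Q$ would give him reputation one, which imitation would preserve forever. His equilibrium payoff $\bar U$ is less than one, so there is no such action.

The martingale property gives $\mu E_C[\mu_{t+s}]+(1-\mu)E_N[\mu_{t+s}]=\mu$, that is, $E_C[1-\mu_{t+s}]=\ell E_N[\mu_{t+s}]$. Hence $W=\ell U$ at every history with $0<\mu<1$.

If $P(z)>0$, then $U(z)>0$ and $W(z)=\ell\,Q(z)U(z)/P(z)$. If $Q(z)>0=P(z)$, then $U(z)=0$. So $\tilde Q$ is a distribution on the support of $P$, where $W(z)=\ell\bar U\tilde Q(z)/P(z)$. Optimality of $P$ now gives (2) for $\tilde Q$. Finally,

$$\|\tilde Q-Q\|\le\sum_zQ(z)U(z)\Big(\frac1{\bar U}-1\Big)+\sum_zQ(z)\big(1-U(z)\big)=2(1-\bar U).\quad\text{QED}$$

***Lemma 2*** *If $0<\ell<1$, then*

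$$1-\bar U\le\sqrt\ell+\frac{2(B+1)}{(1-\delta)\log(1/\ell)}.$$

Proof: Under the competent type the odds are a supermartingale, so the event $\ell_{t+s}>\sqrt\ell$ has probability at most $\sqrt\ell$. Let $\chi_s$ be its probability under imitation.

The relative entropy of a state paired with a fictitious posterior, with respect to a state paired with the true posterior, is $B$. Applying the data processing inequality to $s\ge1$ periods and to this event gives

$$sB\ge\chi_s\log(1/\sqrt\ell)-\log2 .$$

Hence $\chi_s\le2s(B+1)/\log(1/\ell)$. Outside the event, $1-\mu_{t+s}\le\sqrt\ell$. Imitation is feasible, so $1-\bar U\le\sum_{s\ge1}(1-\delta)\delta^{s-1}(\sqrt\ell+\chi_s)$, which gives the bound. QED

The relation "defends" is closed. Indeed, let $P_n\to P$ and $Q_n\to Q$, where $Q_n$ defends $P_n$. Any $P'\in\mathcal C(P)$ lies in $\mathcal C(P_n)$ for large $n$, and (2) passes to the limit. Since $\mathcal N$ is compact, the defensible set is closed.

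By compactness, there is also $\gamma\in(0,1)$ such that no distribution within distance $\gamma$ of $\mathcal N$ defends a policy in $\mathcal K$. By Lemma 1, the competent type's reputation stays in $(0,1)$. Consider a period in which her policy $P$ lies in $\mathcal K$.

First, Lemma 1 gives $2(1-\bar U)>\gamma$. By Lemma 2, there is a constant $\Lambda_1$, depending only on $\gamma$ and $B$, such that

$$(4)\qquad \log(1/\ell)\le\Lambda_1/(1-\delta).$$

Second, $P$ defends itself, so $\|P-Q\|>\gamma$. By the Cauchy–Schwarz inequality,

$$\sum_z\sqrt{P(z)Q(z)}\le1-\|P-Q\|^2/8\le\rho:=1-\gamma^2/8 .$$

Let $N_t$ count the periods before $t$ in which her policy lies in $\mathcal K$. The last display shows that $\sqrt{\ell_t}\,\rho^{-N_t}$ is a nonnegative supermartingale under the competent type. If there is an $(n+1)$th such period, then by (4) this process is at least $e^{-\Lambda_1/(2(1-\delta))}\rho^{-n}$ at its start. The maximal inequality yields

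$$\Pr(N_\infty>n)\le\min\big\{1,\ \sqrt{\ell_0}\,e^{\Lambda_1/(2(1-\delta))}\rho^{n}\big\}.$$

Summing over $n$ gives $E_C[N_\infty]\le\Lambda/(1-\delta)$, where $\Lambda$ depends only on $\ell_0$, $\Lambda_1$ and $\rho$. For the last assertion, let $\mathcal K$ be the set of policies at distance at least $1/j$ from the defensible set, for $j=1,2,\dots$. QED

### Proof of Proposition 2a

We describe equilibria by *plans*. A plan keeps track of odds $\ell\in(0,\infty)$ and a promise $U\in[0,\mu]$, where $\mu=1/(1+\ell)$. The public draw may replace the promise by a lottery with the same mean. The plan then prescribes policies $(P,Q)\in\mathcal C\times\mathcal N$ with a common support, on which we write $R=Q/P$. After outcome $z$ the odds become $\ell R(z)$ and the promise becomes $U(z)$. An action outside the support leads to reputation zero forever.

***Lemma 3*** *A plan is an equilibrium, with values $U$ and $W=\ell U$, if at every step:*

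*(i) $\sum_zQ(z)U(z)$ equals the number $\bar U$ in (3);*

*(ii) $Q$ maximizes $\sum_zQ'(z)U(z)$ over $Q'\in\mathcal N(P)$;*

*(iii) $P$ minimizes $\sum_zP'(z)R(z)U(z)$ over $P'\in\mathcal C(P)$.*

Proof: Put $W=\ell U\in[0,1]$ and $W(z)=\ell R(z)U(z)$. Multiplying (i) by $\ell$ gives $W=(1-\delta)(1-\mu)+\delta\sum_zP(z)W(z)$. Both recursions have bounded terms, so $U$ and $W$ are the true values. Conditions (ii) and (iii) exclude profitable one-period deviations within the support. An action outside the support gives the lowest possible payoff, so replacing it by one inside never hurts. The one-shot deviation principle completes the proof. QED

One such plan is *pooling*, in which both types follow $Q^\circ$ forever and $U=\mu$. The next lemma provides the policies for examinations. Note that $\mathcal C\ne\mathcal N$ under the hypothesis of Proposition 2a.

***Lemma 4*** *There are $K\ge2$ and $D\in(0,2]$ with the following property. For every $\varepsilon\in(0,1)$ there is a pair $(P_\varepsilon,Q_\varepsilon)\in\mathcal C\times\mathcal N$ with a common support such that, with $R=Q_\varepsilon/P_\varepsilon$:*

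*(i) $Q_\varepsilon$ maximizes $\sum Q'R^{-\varepsilon}$ over $\mathcal N(P_\varepsilon)$, and $P_\varepsilon$ minimizes $\sum P'R^{1-\varepsilon}$ over $\mathcal C(P_\varepsilon)$;*

*(ii) $\Gamma_\varepsilon:=\sum P_\varepsilon^{\varepsilon}Q_\varepsilon^{1-\varepsilon}\le1-\varepsilon(1-\varepsilon)D$;*

*(iii) $1/K\le R\le K$.*

Proof: Take a minimal set of actions $A_0$ with which the competent type can follow a policy outside $\mathcal N$. Let $\mathcal C_0$ and $\mathcal N_0$ be the policies that use only actions in $A_0$. By minimality, a policy in $\mathcal C_0$ that omits an action of $A_0$ belongs to $\mathcal N_0$. Define

$$D_\varepsilon(P,Q)=\frac{1-\sum P^\varepsilon Q^{1-\varepsilon}}{\varepsilon(1-\varepsilon)} .$$

For positive $P$ and $Q$ this equals $\sum Q\,\psi_\varepsilon(P/Q)$, where $\psi_\varepsilon(r)=\int_1^r(r-s)s^{\varepsilon-2}\,ds$. For fixed $r$, this integral is monotone in $\varepsilon$. It therefore lies between $r-1-\log r$ and $r\log r-r+1$. Each of these is at least $(\sqrt r-1)^2$, and their sum is $(r-1)\log r$. Hence

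$$(5)\qquad \sum(\sqrt P-\sqrt Q)^2\le D_\varepsilon(P,Q)\le\sum(P-Q)\log(P/Q),$$

where the first inequality extends to all $P,Q$ by continuity.

Let $P_\varepsilon$ maximize $\min_{Q\in\mathcal N_0}D_\varepsilon(P,Q)$ over $\mathcal C_0$, and let $Q_\varepsilon$ attain the inner minimum. By (5), the value is at least

$$D:=\max_{P\in\mathcal C_0}\min_{Q\in\mathcal N_0}\sum(\sqrt P-\sqrt Q)^2>0 .$$

This proves (ii). It also shows that $P_\varepsilon\notin\mathcal N_0$, so $P_\varepsilon$ uses all of $A_0$.

The function $Q\mapsto\sum P_\varepsilon^\varepsilon Q^{1-\varepsilon}$ is strictly concave and has infinite slope at zero in each coordinate. Also, $\mathcal N_0$ contains a policy that uses all of $A_0$. So its maximizer $Q_\varepsilon$ is unique and has the same support as $P_\varepsilon$. The first-order condition is the first half of (i).

Because the maximizer is unique, the envelope theorem of Danskin (1967) shows that $P\mapsto\max_{Q\in\mathcal N_0}\sum P^\varepsilon Q^{1-\varepsilon}$ is differentiable at $P_\varepsilon$, with gradient $\varepsilon R^{1-\varepsilon}$. Since $P_\varepsilon$ minimizes this function on the convex set $\mathcal C_0$, the second half of (i) follows.

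For (iii), we first show that the positive coordinates of $P_\varepsilon$ are bounded away from zero uniformly in $\varepsilon$. Otherwise some sequence $P_n=P_{\varepsilon_n}$ converges to a policy $\hat P$ that omits a nonempty set of actions $A'\subset A_0$. Then $\hat P\in\mathcal N_0$. For $c\in A'$ let $\eta_{nc}=P_n(Z_c)\to0$, and put

$$Q_n=\Big(1-\sum_{c\in A'}\eta_{nc}\Big)\hat P+\sum_{c\in A'}\eta_{nc}\,p_c\in\mathcal N_0 .$$

Consider the upper bound in (5) for $(P_n,Q_n)$. The terms on the support of $\hat P$ tend to zero. For $c\in A'$ and $z\in Z_c$, we have $P_n\log(P_n/Q_n)\le P_n\log(1/p_c)\to0$. If $\sigma_n$ is a decision rule inducing $P_n$, convexity and data processing give

$$\sum_{z\in Z_c}Q_n\log\frac{Q_n}{P_n}=\eta_{nc}\,KL\big(p_c\,\|\,P_n(\cdot|Z_c)\big)\le E\big[\sigma_n(c|x)\,KL(p\|x)\big].$$

The right side tends to zero by (1), since $E[\sigma_n(c|x)]\to0$. Thus $D_{\varepsilon_n}(P_n,Q_n)\to0$, contradicting the lower bound $D$.

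Hence $R\le K_1$ for some $K_1\ge1$ independent of $\varepsilon$. Taking $Q'=p_c$ in (i) gives $\sum p_cR^{-\varepsilon}\le\Gamma_\varepsilon\le1$. By Jensen's inequality, $\sum p_c\log R\ge0$. Therefore $p_c(z)\log R(z)\ge-\log K_1$ for every $z\in Z_c$, which bounds $R$ below uniformly. QED

Let $Q\in\mathcal N$ defend the policy $P$ of the proposition. Let $Q^\flat$ minimize $KL(P\|Q')$ over $Q'\in\mathcal N(P)$. Both have the same support as $P$, and

$$D_1=KL(P\|Q)>0,\qquad D_2=KL(P\|Q^\flat)>0 .$$

Enlarge $K$ so that $Q/P$ and $Q^\flat/P$ also lie in $[1/K,K]$.

Call a pair of positive numbers $(b,\theta)$ *admissible* if

$$\theta\le\frac b{4K}\qquad\text{and}\qquad b+\theta\log(16K^2)\le\frac1{K(1+K)} .$$

Then $b\le1/2$ and $\theta\le1/(4K)\le1/8$. Put $\varphi(\ell)=1-(1-b)\ell^\theta$, and define

$$\underline U(\ell)=\varphi(\ell)\ \text{ if }\ell\le1,\qquad \underline U(\ell)=\varphi(1/\ell)/\ell\ \text{ if }\ell\ge1 .$$

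Note that $0<\underline U(\ell)\le b+\theta|\log\ell|$ and $\ell\,\underline U(\ell)=\underline U(1/\ell)$.

***Lemma 5 (examinations)*** *Let $(b,\theta)$ be admissible and let $(1-\delta)/\delta\le\theta D/8$. For every $\ell$ we have $\underline U(\ell)\le\mu$, and every promise in $[\underline U(\ell),\mu]$ is delivered by a plan satisfying Lemma 3. In this plan, after each outcome, play moves permanently to pooling with probability at least $r=\theta D/(8K^2)$.*

Proof: A promise in the interval is delivered by a lottery between pooling and the promise $\underline U(\ell)$. At $U=\underline U(\ell)$, prescribe $(P_\varepsilon,Q_\varepsilon)$, for an $\varepsilon$ chosen below, and set

$$U(z)=\bar U\,R(z)^{-\varepsilon}/\Gamma_\varepsilon .$$

Provided $\bar U>0$, Lemma 4(i) and the definition of $\Gamma_\varepsilon$ give the three conditions of Lemma 3. It remains to check this proviso and to show that $U(z)$ lies in the interval for the new odds $\ell'=\ell R(z)$, with weight at least $r$ on its upper end.

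Suppose first that $\ell\le1$. Let $w=1-U=(1-b)\ell^\theta$ and choose $\varepsilon=\theta w/U$. Since $U\ge b$, we have $\varepsilon\le1/2$.

*Step 1: $UK^{2\varepsilon}\le1/(1+K\ell)$.* If $\ell\ge1/(16K^2)$, admissibility gives $UK^{2\varepsilon}\le KU\le1/(1+K)$. If $\ell<1/(16K^2)$, then

$$UK^{2\varepsilon}\le U(1+2\varepsilon K)=1-w+2K\theta w\le1-\frac w2\le1-\frac{\sqrt\ell}4\le1-K\ell .$$

Either bound proves the claim. In particular $U\le\mu$, so (3) gives

$$U\ge\bar U\ge U-\frac{1-\delta}{\delta}\,w\ge U\Big(1-\frac{\varepsilon D}8\Big)>0 .$$

*Step 2: the upper end.* Since $\Gamma_\varepsilon=\sum Q_\varepsilon R^{-\varepsilon}\ge K^{-\varepsilon}$, Step 1 gives $U(z)\le UK^{2\varepsilon}\le1/(1+\ell')$.

*Step 3: the lower end.* By Lemma 4(ii), $1/\Gamma_\varepsilon\ge1+\varepsilon D/2$. Hence $\bar U/\Gamma_\varepsilon\ge U(1+\varepsilon D/4)$. Moreover,

$$\varphi(\ell')=1-wR^\theta\le U(1-\varepsilon\log R)\le UR^{-\varepsilon}.$$

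Using $R^{-\varepsilon}\ge1/K$ and $\varepsilon U=\theta w$, we obtain $U(z)\ge\varphi(\ell')+\theta wD/(4K)$.

If $\ell'\le1$, then $\varphi(\ell')=\underline U(\ell')$. If $\ell'=e^s\in(1,K]$, then $\theta s\le1$, so $e^{\theta s}-1\le2\theta s$ and

$$\ell'\varphi(\ell')\ge b+bs-2K\theta s\ge b+\theta s\ge\varphi(1/\ell') .$$

In both cases $\varphi(\ell')\ge\underline U(\ell')$, and therefore $U(z)\ge\underline U(\ell')+\theta wD/(4K)$.

*Step 4: the weight on pooling.* The new interval has length at most $1-\underline U(\ell')$. If $\ell'\le1$, this equals $wR^\theta\le Kw$. If $\ell'>1$, then $\ell>1/K$, so $w\ge1/(2K)$ and the length is at most $1\le2Kw$. By Step 3, the weight on pooling is at least $r$.

Now suppose that $\ell>1$. Multiplication by $\ell$ maps the interval of promises at $\ell$ onto the interval at $1/\ell$, and $W=\ell U=\varphi(1/\ell)$. Choose $\varepsilon=1-\varepsilon'$, where $\varepsilon'=\theta(1-W)/W$. Then

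$$W(z)=\bar W\,(1/R)^{-\varepsilon'}/\Gamma_\varepsilon,\qquad \bar W=\frac{W-(1-\delta)(1-\mu)}\delta,\qquad \Gamma_\varepsilon=\sum P_\varepsilon\,(1/R)^{-\varepsilon'} .$$

Steps 1–4 therefore apply with $(W,\,1/\ell,\,1-\mu,\,1/R,\,\varepsilon',\,P_\varepsilon)$ in place of $(U,\ell,\mu,R,\varepsilon,Q_\varepsilon)$. QED

***Lemma 6 (trust)*** *For every $\eta>0$ there is $\bar\ell\in(0,(4K)^{-4}]$ with the following property. For all $b,\theta,\delta$ as in Lemma 5 and all initial odds $L_0\le\bar\ell$, the promise $1-\sqrt{L_0}$ is delivered by a plan satisfying Lemma 3 in which the competent type follows $P$ forever with probability at least $1-\eta$.*

Proof: Put $L_s=L_0e^{-sD_1}$. Stage $s$ of trust has odds in the corridor $[L_s^2,\,L_s^{3/4}]$ and promise $1-\sqrt{L_s}$. Prescribe $(P,Q)$ and set $U(z)=\bar U$ for every $z$. Conditions (i) and (ii) of Lemma 3 are immediate, and (iii) is (2).

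Since $1-\mu\le\sqrt{L_s}$ and $\delta\ge1/2$, equation (3) gives $\sqrt{L_s}\le1-\bar U\le2\sqrt{L_s}$. The new odds satisfy $L_s^2/K\le\ell'\le KL_s^{3/4}\le\sqrt{L_s}$. Hence $\bar U\le1/(1+\ell')$, and

$$1-\underline U(\ell')=(1-b)(\ell')^\theta\ge\frac{L_s^{1/4}}{2K}\ge2\sqrt{L_s}\ge1-\bar U .$$

So $\bar U$ lies in the interval of Lemma 5 at $\ell'$.

If $\ell'$ is outside the corridor for stage $s+1$, deliver $\bar U$ by Lemma 5. Otherwise deliver it by a lottery between stage $s+1$ and the promise $\underline U(\ell')$. The latter receives probability at most

$$\frac{1-\bar U}{1-\underline U(\ell')}\le4KL_s^{1/4}.$$

The sum of these bounds over $s$ tends to zero with $L_0$.

While trust lasts, the log odds at stage $s$ equal $\log L_s+S_s$. Under the competent type, $S_s$ is a random walk with bounded steps of mean zero. Leaving the corridor requires

$$|S_s|-sD_1/4>\tfrac14\log(1/L_0).$$

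By the strong law of large numbers, the supremum of the left side over $s$ is almost surely finite. So the probability of leaving also tends to zero with $L_0$. Neither estimate depends on $b$, $\theta$ or $\delta$. QED

We now construct probation, starting from $\ell_0$.

*Constants.* Given $\eta\in(0,1)$, take $\bar\ell$ from Lemma 6 and put $\kappa=1/(4K)$. Choose $v>0$ with

$$v\le\min\{\kappa/2,\eta\},\qquad \ell_0v\le\min\{\kappa\bar\ell,\eta\}.$$

Choose $J$ with $(1-\kappa/2)^J\le\eta$. By the law of large numbers, there is $n$ such that independent draws $z_i$ from $P$ satisfy

$$(6)\qquad \Pr\Big(\sum_{i=1}^n\Big[\log\frac{P(z_i)}{Q^\flat(z_i)}-\frac{D_2}2\Big]>\log\frac\kappa v\Big)\ge1-\frac\eta J .$$

Put $T=Jn$ and $v_0=v\,(Ke^{D_2/2})^{-T}$. Choose an admissible $(b,\theta)$ so small that $\underline U\le v_0$ on $[\ell_0K^{-T},\ell_0K^T]$. Finally, take $\delta$ so close to one that Lemma 5 applies and (3) gives $\bar U\ge e^{-D_2/2}U$ whenever $U\ge v_0$.

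*The plan.* Begin with promise $v$. In each period of probation, prescribe $(P,Q^\flat)$ and set

$$U(z)=\bar U\,P(z)/Q^\flat(z).$$

If $U(z)\le\kappa$, continue with this promise. If $U(z)>\kappa$, hold a lottery with mean $U(z)$ between starting trust at the new odds and continuing probation with promise $v$. If trust has not begun after $T$ periods and their lotteries, deliver the current promise by Lemma 5.

*Incentives.* Condition (i) of Lemma 3 is immediate. Condition (ii) is the first-order condition for the minimization that defines $Q^\flat$. Condition (iii) holds because $R(z)U(z)=\bar U$ is constant.

*Feasibility.* We claim that each period of probation starts with $U\le\kappa$ and $\ell U\le\ell_0v$. These inequalities imply $U\le\mu$, and hence $\bar U\le U$. Therefore $U(z)\le K\kappa=1/4$ and $\ell'U(z)=\ell\bar U\le\ell_0v$. Resetting the promise to $v$ only lowers it, so the claim follows by induction.

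When a lottery is held, $\ell'\le\ell_0v/\kappa\le\bar\ell$, so Lemma 6 applies. Its promise $1-\sqrt{\ell'}$ is at least $1/2$. The lottery is thus well defined, and it selects trust with probability at least $U(z)-v\ge\kappa/2$.

By induction, the promise after $t\le T$ periods of probation is at least $v(Ke^{D_2/2})^{-t}\ge v_0$, and the odds lie in $[\ell_0K^{-t},\ell_0K^t]$. The promise at date $T$ is therefore in the interval of Lemma 5. By Lemma 3, the plan is an equilibrium.

*The competent type.* Each period of probation raises $\log U$, before any lottery, by at least $\log(P/Q^\flat)-D_2/2$. By (6), each spell that starts from $v$ reaches a lottery within $n$ periods, except with probability $\eta/J$. Trust therefore begins by date $T$ with probability at least $1-2\eta$. By Lemma 6, she follows $P$ in every period with probability at least $1-3\eta$. Her probability of defeat is $\ell_0\bar U\le\ell_0v\le\eta$, where $\bar U$ refers to the first period.

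*The incompetent type.* His probability of reelection is $\bar U\le v\le\eta$. During probation his promise is a nonnegative supermartingale under his own play, and trust begins with a promise of at least $1/2$. So he reaches trust with probability at most $2v\le2\eta$. Otherwise Lemma 5 applies from date $T$. Choose $j$ with $(1-r)^j\le\eta$ and put $T^*=T+j$, which does not depend on $\delta$. He then follows $Q^\circ$ in every period after $T^*$ with probability at least $1-3\eta$.

Replacing $\eta$ by $\eta/4$ completes the proof. QED

### Proof of Proposition 3

a. If an efficient policy belongs to $\mathcal N$, pooling on it yields $u^*$. Otherwise apply Proposition 2a to a defensible efficient policy, with $Q^\circ$ maximizing $u\cdot Q$ over $\mathcal N$. Welfare is at least $u^*-\eta-(1-\delta^{T^*+1})$. Let $\delta\to1$ and then $\eta\to0$.

b. Let $u_C$ be the efficient value. Since the defensible set is compact, there is $\epsilon>0$ such that $\mathcal K=\{P\in\mathcal C:u\cdot P\ge u_C-\epsilon\}$ contains no defensible policy. The competent type's discounted share of periods in $\mathcal K$ is at most $1-\delta^{N_\infty}$. By Jensen's inequality and Proposition 2b, for $\delta\ge1/2$,

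$$E_C[\delta^{N_\infty}]\ge\delta^{\Lambda/(1-\delta)}\ge4^{-\Lambda}.$$

Welfare is therefore at most $u^*-q\epsilon\,4^{-\Lambda}$. QED

### Proof of Proposition 4

We first record a formula valid for every $m$. Suppose $P$ uses both actions, and let $\alpha$ and $\beta$ be the vectors of action probabilities of $P$ and $Q$. Every $\alpha(\omega)$ lies in $(0,1)$. Given the posterior $x$, the expectation of $Q/P$ after $na$ minus its expectation after $a$ is $x\cdot\Delta$, where

$$(7)\qquad \Delta(\omega)=\frac{1-\beta(\omega)}{1-\alpha(\omega)}-(1-y)\frac{\beta(\omega)}{\alpha(\omega)}-y\frac{\bar\beta}{\bar\alpha}=\big(M(\alpha-\beta)\big)(\omega).$$

Thus $Q$ defends $P$ if and only if the rule inducing $P$ almost surely acts when $x\cdot\Delta>0$ and does not act when $x\cdot\Delta<0$.

Let $m=1$ and consider the efficient rule that acts when $x(1)>k$. If it uses only one action, its policy is in $\mathcal N$ and is defensible. Otherwise $\alpha(1)>\alpha(0)$. Let the incompetent type act with probability $\lambda$ regardless of his signal.

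By (7), $\Delta(1)>\Delta(0)$ for every $\lambda<1$. The expression $k\Delta(1)+(1-k)\Delta(0)$ is positive at $\lambda=0$ and negative at $\lambda=1$, so it vanishes at some $\lambda\in(0,1)$. For this $\lambda$, the sign of $x\cdot\Delta$ is the sign of $x(1)-k$. QED

### Proof of Proposition 5

Since $e(0)<0<e(m)$, the hyperplane $x\cdot e=0$ meets the interior of the simplex. The efficient policy is unique and uses both actions. Because $f$ is positive, the efficient rule maximizes $E[\sigma(a|x)\,x\cdot\Delta]$ over decision rules $\sigma$ if and only if $\Delta=te$ for some $t\ge0$.

a. The map $M$ is self-adjoint and positive definite for the inner product $\langle v,v'\rangle=\sum_\omega p(\omega)v(\omega)v'(\omega)$. It is therefore invertible, and by (7), $\Delta=te$ is equivalent to $\beta=\alpha-tM^{-1}e$.

b. An uninformed type has a constant vector $\beta\equiv\lambda$. Define

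$$g(\omega)=\frac1{1-\alpha(\omega)},\qquad \hat g(\omega)=\frac{1-y}{\alpha(\omega)}+\frac y{\bar\alpha}.$$

Defensibility requires $(1-\lambda)g-\lambda\hat g=te$. The determinant formed from coordinates $0,1,2$ of $g$, $\hat g$ and $e$ must then vanish.

Let $\phi_1,\dots,\phi_{2m+2}$ be the functions $x(\omega)\mathbf 1\{x\cdot e>0\}$ and $x(\omega)\mathbf 1\{x\cdot e\le0\}$. The determinant is a rational function, homogeneous of degree zero, of the positive numbers $\int\phi_jf$. It is continuous in $f$, so it is nonzero on an open set of densities.

This rational function is not identically zero. Indeed, fix $p$, set $\alpha(0)=\alpha(1)$, and let $\alpha(2)\to1$. Then $g(2)\to\infty$, all other entries stay bounded, and the cofactor $\pm\hat g(0)(d_1-d_0)$ of $g(2)$ stays away from zero.

The $\phi_j$ are bounded and linearly independent, so their Gram matrix under $f$ is nonsingular. Replacing $f$ by $f\cdot(1+\sum_js_j\phi_j)$, with $s$ in any small neighborhood of zero, therefore moves the numbers $\int\phi_jf$ over an open set. The determinant is nonzero somewhere in this set, and normalizing the density does not change it. This proves density.

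c. Let $\mathcal A$ be the compact convex set of vectors of action probabilities available to the competent type. It has nonempty interior, since the functions $x(\omega)$ are linearly independent. The incompetent type's set is

$$\mathcal A_\nu=\nu\mathcal A+(1-\nu)\{\lambda\mathbf 1:0\le\lambda\le1\}.$$

It increases with $\nu$, and any interior point of $\mathcal A$ belongs to it for $\nu$ near one. By part a and compactness, the values of $\nu$ that give defensibility form an interval $[\bar\nu,1]$. To show that $\bar\nu<1$, it suffices to show that the ray $\{\alpha-tM^{-1}e:t\ge0\}$ meets the interior of $\mathcal A$.

If it does not, there is $\xi\ne0$ with $\langle\xi,\alpha'\rangle\le\langle\xi,\alpha-tM^{-1}e\rangle$ for all $\alpha'\in\mathcal A$ and $t\ge0$. Taking $t=0$ shows that the efficient rule maximizes $E[\sigma(a|x)\,x\cdot\xi]$. So $\xi$ is a positive multiple of $e$. Taking $\alpha'=\alpha$ and $t=1$ then gives $\langle e,M^{-1}e\rangle\le0$, contradicting positive definiteness. QED

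*The example in section 5.* Here $e=(-\frac12,0,\frac12)$, and the efficient rule acts when $x(2)>x(0)$. The sum $x(0)+x(2)$ has mean $2/3$, and the share of $x(2)$ in it is uniform and independent of the sum. Hence $\alpha=(\frac14,\frac12,\frac34)$, which gives

$$g=(\tfrac43,2,4),\qquad \hat g=(1-y)(4,2,\tfrac43)+y(2,2,2).$$

The requirement $\Delta(1)=0$ forces $\lambda=1/2$. Then $\Delta(0)+\Delta(2)=2y/3$, which must also vanish. If $y=0$, then $\Delta=\frac83e$. So the efficient policy is defensible exactly when $y=0$.

### Proof of Proposition 6

Define $U$ and $W$ with $G(\mu)$ in place of $\mu$. The first assertion of Lemma 1 holds with the same proof. Lemma 2 holds with its first term $\sqrt\ell$ replaced by $1-G(1/(1+\sqrt\ell))$. Put

$$H(\mu)=\frac{\mu\,(1-G(\mu))}{(1-\mu)\,G'(1)},\qquad H(1)=1 .$$

This function is continuous on $[0,1]$ and vanishes only at zero. Define $V(h)$ as $U(h)$ with $H$ in place of $G$.

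The competent type's distribution over the next $s$ periods has density $\ell_t/\ell_{t+s}$ with respect to the incompetent type's. Hence $W=G'(1)\,\ell V$. As in Lemma 1, the distribution $\tilde Q$ proportional to $Q(z)V(z)$ defends $P$.

Let $\tau=\sum_zQ(z)|V(z)-1|$. If $\tau<1$, then $\|\tilde Q-Q\|\le2\tau/(1-\tau)$. For every $\epsilon>0$ there is $C_\epsilon$ such that $|H-1|\le\epsilon+C_\epsilon(1-G)$ on $[0,1]$. Therefore $\tau\le\epsilon+C_\epsilon(1-\bar U)$.

By the modified Lemma 2, there is $\Lambda_1$, independent of $\delta$ and of the equilibrium, such that $\log(1/\ell)>\Lambda_1/(1-\delta)$ implies $\|\tilde Q-Q\|\le\gamma$. So (4) holds whenever $P\in\mathcal K$. The rest of the proofs of Propositions 2b and 3b does not involve $G$. QED

## References

Abreu, D., Pearce, D. and Stacchetti, E., 1990. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica*, 58(5).

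Aghion, P. and Jackson, M.O., 2016. Inducing leaders to take risky decisions: Dismissal, tenure, and term limits. *American Economic Journal: Microeconomics*, 8(3).

Anesi, V. and Buisseret, P., 2022. Making elections work: Accountability with selection and control. *American Economic Journal: Microeconomics*, 14(4).

Babichenko, Y., 2026. Testing decision makers without counterfactuals. arXiv:2606.02095.

Chernoff, H., 1952. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23(4).

Danskin, J.M., 1967. *The Theory of Max-Min and its Application to Weapons Allocation Problems*. Springer.

Deb, R., Pai, M.M. and Said, M., 2018. Evaluating strategic forecasters. *American Economic Review*, 108(10).

Fishman, A. and Klunover, D., 2020. To act or not to act? Political competition in the presence of a threat. arXiv preprint.

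Gossner, O., 2011. Simple bounds on the value of a reputation. *Econometrica*, 79(5).

Grünwald, P., de Heide, R. and Koolen, W., 2024. Safe testing. *Journal of the Royal Statistical Society, Series B*, 86(5).

Holmström, B., 1999. Managerial incentive problems: A dynamic perspective. *Review of Economic Studies*, 66(1).

Hörner, J. and Onuchic, P., 2026. Separating the wheat from the chaff. arXiv:2601.00653.

Iaryczower, M. and Mattozzi, A., 2011. Choosing policy-makers: Learning from past decisions in a changing environment. Working paper.

Kartik, N., Lipnowski, E. and Pei, H., 2025. Replacement and reputation. arXiv:2512.13351.

Klein, N. and Mylovanov, T., 2017. Will truth out? An advisor's quest to appear competent. *Journal of Mathematical Economics*, 72.

Lashkery, S. and Lukyanov, G., 2026. Reputation without a control group. arXiv:2609.17617.

Ottaviani, M. and Sørensen, P.N., 2006. Reputational cheap talk. *RAND Journal of Economics*, 37(1).

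Prendergast, C. and Stole, L., 1996. Impetuous youngsters and jaded old-timers: Acquiring a reputation for learning. *Journal of Political Economy*, 104(6).

Scharfstein, D.S. and Stein, J.C., 1990. Herd behavior and investment. *American Economic Review*, 80(3).
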